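# Event- versus time-triggered power policies for wireless control of nonlinear systems: a sharp capacity bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a disturbance-free nonlinear control loop, differentiable at the origin and of at most linear growth, closed over an i.i.d. fading link with packet losses and acknowledgements. We ask what the transmitter gains by monitoring the state when all causal power policies are allowed. Under a feasibility condition on the prescribed rate, the least power for semiglobal mean-square stabilization, with or without monitoring, is determined by a decay exponent of the linearization. At average power $J$, monitoring improves this exponent by at most $C(J)$, the Shannon capacity of the channel from transmission decisions to packet deliveries. For every such link and every $J>0$, the bound is approached by linear loops of growing dimension. Under the same feasibility condition, monitoring saves no power if the linearization contracts areas faster than the prescribed rate.

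## I. Introduction

A wireless sensor in a control loop must decide when to transmit and with which power. Event-triggered policies base these decisions on the state. They can reduce communication [2], and they have been combined with power control [3] and with packet losses [4]. They also oblige the transmitter to watch the plant.

For this reason, Varma, Postoyan, Quevedo and Morărescu [1] design time-triggered policies for nonlinear loops. Given an emulated controller and a Lyapunov function, they minimize the average power over a class of time and channel thresholds, subject to a prescribed decay rate. Their work raises two questions. What is the least power for a given loop, when neither the policy class nor the Lyapunov function is fixed? How much is lost by not looking at the state?

The closest results concern switched linear systems, in which the mode is chosen without error or cost. State-dependent switching can then be strictly better than open-loop switching [5], [6], and volume arguments limit its performance [7]. Dettmann and Zhang [8, Thm. 2.6] proved that the two optimal growth factors differ at most by a factor equal to the number of modes. These results do not cover losses, power constraints or nonlinear dynamics.

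A second line of work measures feedback in units of information. Touchette and Lloyd [9] bound the additional entropy reduction due to feedback by a mutual information. Channel capacities govern stabilizability when the encoder and the controller are designed together [10]–[12], also when the information is carried by timing [13], [14]. In our problem, by contrast, the controller is fixed and the packets carry unquantized data.

The main contributions are as follows. They hold under the standing assumptions of Section II.

- For feasible rates, the minimum time-triggered and event-triggered powers for semiglobal mean-square stabilization depend on the loop only through its Jacobians at the origin. Each is given by a variational decay exponent (Theorem 1).
- At power $J$, the two exponents differ by at most a single-letter capacity $C(J)$, which depends only on the link (Theorem 2).
- The supremum of this difference over all loops is exactly $C(J)$. The resulting mean-square bound is asymptotically sharp at low power (Theorem 3).
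- If the rate is feasible and the linearization contracts areas fast enough, the two minimum powers are equal (Theorem 4).

Section II states the problem and Section III characterizes the minimum powers. Section IV compares them. Feasibility is discussed in Section V, and Section VI gives an example. The longer proofs are in the appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. The two largest singular values of $M$ are $s_1(M)\ge s_2(M)$, with $s_2:=0$ in dimension one. Logarithms are natural, $\log0=-\infty$ and $\inf\emptyset=\infty$. The binary entropy function is $H$, and $I$ denotes mutual information. All maps and policies are measurable.

## II. Problem statement

### A. Plant and controller model

As in [1], the states of the plant, the controller and the holding device are gathered in $\chi\in\mathbb R^d$, and

$$\chi(t+1)=f_{\gamma(t)}(\chi(t)),\tag{1}$$

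where $\gamma(t)=S$ if a packet is delivered at time $t$, and $\gamma(t)=U$ otherwise.

**Standing Assumption 1 (SA1).** The maps $f_S,f_U$ are differentiable at the origin, with Jacobians $A_S,A_U$. There is $L\ge1$ such that $|f_\gamma(\chi)|\le L|\chi|$ for all $\gamma$ and $\chi$. □

The Jacobians may be singular, as they are with a zero-order hold. Every pair of matrices occurs: take the plant $x^+=A_Ux+u$, with $u=(A_S-A_U)x$ upon delivery and $u=0$ otherwise.

For a word $w=\gamma(0)\cdots\gamma(t-1)$, let

$$f_w:=f_{\gamma(t-1)}\circ\cdots\circ f_{\gamma(0)},\qquad A_w:=A_{\gamma(t-1)}\cdots A_{\gamma(0)},\qquad G(w):=\sup_{x\ne0}\frac{|f_w(x)|}{|x|}.$$

Then $A_w$ is the Jacobian of $f_w$ at the origin, and $\|A_w\|\le G(w)\le L^t$.

### B. Communication setup

**Standing Assumption 2 (SA2).**

1. The channel gains $h(t)$ are i.i.d. with law $\rho$ on a finite set $\mathcal H\subset[0,\infty)$. The transmitter may measure $h(t)$ at cost $P_S\ge0$.
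2. Given the past and $h(t)$, a packet sent with power $P\in[0,P_{\max}]$ is delivered with probability $\psi(Ph(t))$. The function $\psi$ is continuous and nondecreasing, $\psi(0)=0$, and $\bar\eta:=\sum_h\rho(h)\psi(P_{\max}h)\in(0,1)$.
3. An acknowledgement reveals $\gamma(t)$ to the transmitter before time $t+1$. □

An *action* $a=(q,\mathcal P)$ consists of a sensing decision $q\in\{0,1\}$ and a power map $\mathcal P:\mathcal H\to[0,P_{\max}]$, which is constant if $q=0$. Its delivery probability and its mean energy are

$$\eta(a):=\sum_h\rho(h)\psi(h\mathcal P(h)),\qquad e(a):=qP_S+\sum_h\rho(h)\mathcal P(h).$$

*Silence* has $\eta=e=0$. *Full power* has $\eta=\bar\eta$ and $e=P_{\max}$.

The *timing channel* is the memoryless channel with input $a$ and output $\gamma$. Its capacity at cost $J$ is

$$C(J):=\sup\big\{H(\mathbb E\,\eta(a))-\mathbb E\,H(\eta(a))\ :\ \mathbb E\,e(a)\le J\big\},\tag{2}$$

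where the supremum is over laws of $a$. By Carathéodory's theorem, finitely supported laws suffice. The function $C$ is concave and nondecreasing, and it is positive for $J>0$.

Let $\bar r(J):=\sup\{\mathbb E\,\eta(a):\mathbb E\,e(a)\le J\}$ be the largest delivery rate at power $J$. Concavity of $H$ gives

$$C(J)\le\max_{0\le r\le\bar r(J)}\big[H(r)-rH(\bar\eta)/\bar\eta\big].$$

Moreover, $\eta(a)\le\psi(p\max\mathcal H)+e(a)/p$ for every $p>0$. Hence $\bar r(J)$ and $C(J)$ tend to zero with $J$.

### C. Transmission policies

A *time-triggered* policy chooses $a(t)$ from the time, the past acknowledgements and channel measurements, and private randomness. This class contains the threshold policies of [1].

An *event-triggered* policy may also use $\chi(0),\dots,\chi(t)$. Once $\chi(0)$ is fixed, it acts as a time-triggered policy, because the state can be recomputed from the acknowledgements.

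A *block* $b$ consists of the first $T_b\ge1$ steps of a time-triggered policy. It produces a random word $w$, and we write $A_b:=A_w$ and $G_b:=G(w)$. Its power is

$$p(b):=\frac1{T_b}\,\mathbb E\sum_{s<T_b}e(a(s)).$$

Blocks can be concatenated, with each one selected from the past. By SA2, the selected block has its usual law conditionally on that past.

### D. Objectives

Given $\mu\in(0,1)$ and $\Delta>0$, we require that, for some constant $K$,

$$\mathbb E|\chi(t)|^2\le K\mu^t|\chi(0)|^2\quad\text{for all }t\ge0,\ |\chi(0)|\le\Delta,\tag{3}$$

$$\limsup_{t\to\infty}\ \sup_{|\chi(0)|\le\Delta}\ \frac1t\,\mathbb E\sum_{s<t}e(a(s))\le J.\tag{4}$$

Let $J_{\rm T}(\mu)$ be the infimum of those $J$ such that, for every $\Delta$, some time-triggered policy satisfies (3) and (4). Define $J_{\rm E}(\mu)$ in the same way for event-triggered policies. The objective is semiglobal, since the policy may depend on $\Delta$.

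**Definition 1.** A rate $\mu$ is *feasible* if some block $b_0$, of any power, satisfies $\mathbb E\,G_{b_0}^2<\mu^{T_{b_0}}$. □

Section V derives feasibility from a Lyapunov function and relates (3) to the objective of [1].

## III. Stochastic stability and minimum power

### A. Decay exponents

For $J\ge0$, define

$$\lambda_{\rm T}(J):=\inf_{p(b)\le J}\frac{\mathbb E\log\|A_b\|}{T_b},\qquad \lambda_{\rm E}(J):=\sup_{|u|=1}\ \inf_{p(b)\le J}\frac{\mathbb E\log|A_bu|}{T_b}.\tag{5}$$

Both exponents lie in $[-\infty,\infty)$, and $\lambda_{\rm E}\le\lambda_{\rm T}$. Repeating a block shows that the first infimum may be restricted to arbitrarily long blocks. The next two lemmas give the corresponding fact for $\lambda_{\rm E}$.

**Lemma 1.** Let $\lambda>\lambda_{\rm E}(J)$. There are $\delta,\kappa>0$ and a measurable map $u\mapsto b(u)$, from the unit sphere to a finite set of blocks of power at most $J$, such that

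$$\mathbb E\log(|A_{b(u)}u|+\delta)\le\lambda T_{b(u)}-\kappa.\tag{6}$$

If $\lambda>\lambda_{\rm T}(J)$, a single such block satisfies (6) with $\|A_b\|$ in place of $|A_bu|$. □

*Proof.* For each $u$, some block of power at most $J$ has $\mathbb E\log|A_bu|<\lambda T_b$. The expectation is a finite sum, so (6) holds strictly for small $\delta$ and $\kappa$. By continuity it also holds near $u$. Take a finite subcover of the sphere and the smallest $\delta$ and $\kappa$. Let $b(u)$ be the first of these blocks that satisfies (6). The last claim follows in the same way, without the covering. ∎

We will use a standard drift estimate twice. Suppose that $Y_0=0$, and that the increments of $Y_n$ have modulus at most $D$ and conditional mean at most $-\kappa$. Put $\theta:=\min\{1,1/D,\kappa/(2D^2)\}$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb E[e^{\theta Y_{n+1}}\mid\text{past}]\le\varrho\,e^{\theta Y_n},\qquad\varrho:=1-\theta\kappa/2<1.\tag{7}$$

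**Lemma 2.** Let $\lambda>\lambda_{\rm E}(J)$. There is $c$ such that, for every $t\ge1$ and every unit vector $u$, some block $b=b(t,u)$ of length $t$ and power at most $J$ satisfies

$$\mathbb E\log\big(1+e^{-\lambda t}|A_bu|\big)\le c.\tag{8}$$

This block depends measurably on $u$. □

*Proof.* Let $\bar T$ bound the block lengths in Lemma 1. The transmitter simulates the linearized loop from $u$. At the block boundary $t_n$, let $u_n$ be the direction of the simulated state, or a fixed unit vector if that state is zero. The transmitter runs $b_n=b(u_n)$ if this block ends by time $t$. Otherwise it stays silent until $t$.

Let $N$ be the number of blocks run. The event $\{N>n\}$ is decided at time $t_n$, so the expected energy is at most $J\,\mathbb Et_N\le Jt$.

Put $Y_n:=\sum_{k<n}[\log(|A_{b_k}u_k|+\delta)-\lambda T_{b_k}]$. By (6), (7) and optional stopping, $\mathbb Ee^{\theta Y_N}\le1$. Since $t-t_N<\bar T$, we have $e^{-\lambda t}|A_bu|\le c_1e^{Y_N}$, where $c_1:=\max\{1,Le^{-\lambda}\}^{\bar T}$. The inequality $\log(1+s)\le s^\theta/\theta$ gives (8) with $c=c_1^\theta/\theta$. ∎

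### B. Minimum power of the nonlinear loop

**Theorem 1.** Let $\mu\in(0,1)$, $\lambda=\frac12\log\mu$ and $\star\in\{{\rm T},{\rm E}\}$.

1. If $J>J_\star(\mu)$, then $\lambda_\star(J)\le\lambda$.
2. If $\mu$ is feasible, then
$$J_\star(\mu)=\inf\{J\ge0:\lambda_\star(J)<\lambda\}.$$
For each $J$ in this set, (3) and (4) can be met with $K$ independent of $\Delta$. □

*Proof.* See Appendix A. ∎

Thus the nonlinear terms affect the feasibility of a rate, but not the minimum power of a feasible rate. The policy in the proof switches to the block $b_0$ after unlucky outcomes, which is rare enough to cost nothing on average. Spending extra power on rare events is an idea familiar from feedback coding, see for instance [15].

**Remark 1.** The switch is needed because a bound on $\mathbb E\log V$ does not bound $\mathbb EV$. The proof of Proposition 1 in the arXiv version of [1] passes from the first to the second, against Jensen's inequality. For example, suppose that $V\circ f_\gamma=a_\gamma V$ with $0<a_S<a_U$, and that deliveries are i.i.d. with probability $\eta\in(0,1)$. The mean is then multiplied at each step by $\eta a_S+(1-\eta)a_U$, which exceeds the factor $a_S^\eta a_U^{1-\eta}$ stated there. We do not use that proposition. □

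## IV. The value of state monitoring

### A. An information inequality

A large matrix maps few vectors to small ones. If the product is large and the state stays small, the delivery pattern must therefore carry information about the initial state.

To quantify this, let $X$ be uniform on $[0,1]^d$. For every $d\times d$ matrix $B$ and every vector $z$,

$$\mathbb E\,\frac{\|B\|}{1+|BX+z|}\le2d\log(1+\|B\|).\tag{9}$$

Indeed, for $B\neq0$ let $\beta=|B_{ij}|$ be the largest modulus of an entry, so that $\beta\le\|B\|\le d\beta$. Given the coordinates other than $X_j$, the variable $(BX+z)_i$ is uniform on an interval of length $\beta$. The mean of $1/(1+|s|)$ over such an interval is at most $(2/\beta)\log(1+\beta/2)$.

**Lemma 3.** Let $(b_x)$ be a measurable family of blocks of length $t$ with $\mathbb E\,p(b_X)\le J$, and let $W$ be the word produced by $b_X$. For any matrices $B_w$ with $\|B_w\|\le\beta$ and any vectors $z_w$,

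$$\mathbb E\log\|B_W\|\le tC(J)+\mathbb E\log(1+|B_WX+z_W|)+\log\big(2d\log(1+\beta)\big).\quad\square$$

*Proof.* We may assume that $B_W\ne0$ almost surely. Let $P_x$ be the law of the word of $b_x$, and let $\bar P$ be the law of $W$. Put $\varphi(x,w):=\|B_w\|/(1+|B_wx+z_w|)$. By Jensen's inequality and (9),

$$\mathbb E\log\varphi(X,W)-I(X;W)=\mathbb E\log\frac{\varphi(X,W)\bar P(W)}{P_X(W)}\le\log\sum_w\bar P(w)\,\mathbb E\varphi(X,w)\le\log\big(2d\log(1+\beta)\big).$$

It remains to bound $I(X;W)$. Condition on the first $s$ letters being $w$. Then $\gamma(s)$ depends on $X$ only through $a(s)$, so

$$I(X;\gamma(s)\mid w)\le I(a(s);\gamma(s)\mid w)\le C\big(\mathbb E[e(a(s))\mid w]\big).$$

Average over $w$ and sum over $s<t$. The chain rule, with the concavity and monotonicity of $C$, gives $I(X;W)\le tC(J)$. ∎

### B. Main result

**Theorem 2.** For every loop and link satisfying SA1 and SA2, and every $J\ge0$,

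$$\lambda_{\rm E}(J)\le\lambda_{\rm T}(J)\le\lambda_{\rm E}(J)+C(J).\tag{10}$$

Consequently, if $J>J_{\rm E}(\mu)$, then $J_{\rm T}(\mu')\le J$ for every feasible $\mu'$ with $\mu e^{2C(J)}<\mu'<1$. □

*Proof.* Let $\lambda>\lambda_{\rm E}(J)$. A time-triggered transmitter can draw a fictitious state $X$ privately and run the block $b(t,X/|X|)$ of Lemma 2. This is a block of length $t$ and power at most $J$.

Apply Lemma 3 with $B_w=e^{-\lambda t}A_w$, $z_w=0$ and $\beta=(Le^{-\lambda})^t$. Using (8) and $|X|\le\sqrt d$, we obtain

$$t\lambda_{\rm T}(J)\le\mathbb E\log\|A_W\|\le\lambda t+tC(J)+O(\log t).$$

Letting $t\to\infty$ and then $\lambda\downarrow\lambda_{\rm E}(J)$ proves (10).

If $J>J_{\rm E}(\mu)$, item 1 of Theorem 1 and (10) give $\lambda_{\rm T}(J)\le\frac12\log\mu+C(J)<\frac12\log\mu'$. Item 2 of Theorem 1 completes the proof. ∎

This argument does not use $\bar\eta<1$. For a reliable link without a power limit, $C=\log2$, and (10) becomes the two-mode case of [8, Thm. 2.6].

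The next theorem shows that the constant in (10) cannot be reduced, for any link and any positive power.

**Theorem 3.** Consider a link satisfying SA2, and let $\epsilon\in(0,1)$, $J>0$ and $\lambda\le0$. There are $J'<J$ and a linear loop, in which $A_S$ has spectral radius less than $e^\lambda$, such that

$$\lambda_{\rm E}(J')<\lambda,\qquad\lambda_{\rm T}(J)>\lambda+(1-\epsilon)C(J).\tag{11}$$

Moreover, there is $J_0>0$, depending only on $\epsilon$ and the link, with the following property. If $J<J_0$ and $\lambda<0$, the loop can be chosen so that $\mu=e^{2\lambda}$ is feasible. □

*Proof.* See Appendix B. ∎

Taking the supremum over loops of all dimensions with finite exponents, Theorems 2 and 3 give

$$\boxed{\ \sup\big(\lambda_{\rm T}(J)-\lambda_{\rm E}(J)\big)=C(J).\ }$$

In the low-power case of Theorem 3, Theorem 1 also gives

$$J_{\rm E}(\mu)<J\le J_{\rm T}\big(\mu e^{2(1-\epsilon)C(J)}\big)$$

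whenever the last rate is below one. Hence the exponent $2C(J)$ in the mean-square part of Theorem 2 is asymptotically sharp as $J\to0$.

**Remark 2.** A version of the bound holds with disturbances. Consider $\chi(t+1)=A_{\gamma(t)}\chi(t)+v(t)$ with $\chi(0)=X$, where the sequence $v$ is independent of $X$ and of the link. Let the transmitter know $X$ and all of $v$ in advance. If it keeps $\mathbb E|\chi(t)|^2$ bounded with average power less than $J$, then $\lambda_{\rm T}(J)\le C(J)$.

To see this, apply Lemma 3 conditionally on $v$, with $\chi(t)=A_WX+z_W$, and average using the concavity of $C$. A time-triggered transmitter obtains the same law of $W$ by drawing $X$ and $v$ privately. □

**Remark 3.** Differentiability in SA1 cannot be replaced by Lipschitz continuity. Take $d=1$, with $f_\gamma(x)=c_\gamma x$ for $x\ge0$ and $f_\gamma(x)=x/c_\gamma$ for $x<0$. Let $c_S=e^{-k}$ and $c_U=e^{kr/2}$, where $k>0$ and $r>0$ is a delivery rate available at power $J$.

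Delivering at rate $r$ when $x>0$, and staying silent when $x<0$, gives an exponent of at most $-kr/2$. On the other hand, $|f_w(1)f_w(-1)|=1$ for every word. No time-triggered policy therefore has a negative exponent from both points, and the gap is unbounded in $k$. □

### C. Loops for which monitoring saves nothing

For a particular loop the gain may be much smaller than $C(J)$. Put $\sigma(M):=\sqrt{s_1(M)s_2(M)}$. Its square is the largest factor by which $M$ multiplies areas, so $\sigma$ is submultiplicative. Define

$$\lambda_{\rm A}:=\lim_{t\to\infty}\frac1t\log\max_{|w|=t}\sigma(A_w).$$

For $d=2$, we have $e^{2\lambda_{\rm A}}=\max\{|\det A_S|,|\det A_U|\}$.

**Theorem 4.** For every $J\ge0$,

$$\lambda_{\rm T}(J)\le\max\{\lambda_{\rm E}(J),\lambda_{\rm A}\}.$$

In particular, $J_{\rm T}(\mu)=J_{\rm E}(\mu)$ for every feasible $\mu\in(e^{2\lambda_{\rm A}},1)$. □

*Proof.* Let $\lambda>\max\{\lambda_{\rm E}(J),\lambda_{\rm A}\}$, and take $c$ from Lemma 2. For large $T$, every matrix $B=e^{-\lambda T}A_w$ with $|w|=T$ satisfies $\sigma(B)\le1$ and $\|B\|\le\beta:=(Le^{-\lambda})^T$.

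Put $\Psi(M):=\|M\|+\beta\sigma(M)$, and let $u$ be a leading left singular vector of $M$. Then $M=s_1(M)uv^\top+M'$, with $|v|=1$ and $\|M'\|=s_2(M)\le\sigma(M)$. Hence

$$\Psi(BM)\le|Bu|\,\|M\|+2\beta\sigma(M)\le2(1+|Bu|)\Psi(M).\tag{12}$$

At each time $kT$, the transmitter computes the current product $M_k=e^{-\lambda kT}A_w$ from its acknowledgements. It then runs $b(T,u)$, where $u$ is a leading left singular vector of $M_k$. This policy is time-triggered, and each of its blocks has power at most $J$. By (8) and (12),

$$\mathbb E\log\|M_k\|\le\log\Psi(M_0)+k(\log2+c).$$

Letting $k\to\infty$ gives $\lambda_{\rm T}(J)\le\lambda+(\log2+c)/T$. Now let $T\to\infty$ and decrease $\lambda$. The last claim follows from item 2 of Theorem 1. ∎

The resulting design applies the event-triggered rule to the direction that the past has amplified most, in place of the true state. For error-free switching, equality of the two optimal rates was known when one mode has rank one [8, Prop. 3.1]. Exterior powers also appear in the study of the lower spectral radius [16].

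## V. Conditions ensuring feasibility

### A. Lyapunov conditions

The first condition uses the Lyapunov data of [1], with quadratic bounds.

**Proposition 1.** Suppose that $\underline a|\chi|^2\le V(\chi)\le\bar a|\chi|^2$ with $\underline a>0$, and that $V\circ f_\gamma\le a_\gamma V$ for $\gamma\in\{S,U\}$. Let

$$\mu_0:=\bar\eta a_S+(1-\bar\eta)a_U<\mu<1.$$

Then $\mu$ is feasible. Moreover, $J_{\rm T}(\mu)$ and $J_{\rm E}(\mu)$ are unchanged if (3) is replaced by the objective $\mathbb EV(\chi(t))\le\mu^tV(\chi(0))$ of [1], imposed for $|\chi(0)|\le\Delta$. □

*Proof.* We have $G(w)^2\le(\bar a/\underline a)\prod_sa_{\gamma(s)}$. At full power, $\mathbb EG(w)^2\le(\bar a/\underline a)\mu_0^t$, which is less than $\mu^t$ for large $t$.

The new objective implies (3). Conversely, take $K$ from item 2 of Theorem 1, and choose $t_0$ with $K(\bar a/\underline a)\mu_0^{t_0}\le\mu^{t_0}$. Use full power for $t_0$ steps, followed by the policy of Theorem 1 for the radius $L^{t_0}\Delta$. For $t\le t_0$, we have $\mathbb EV(\chi(t))\le\mu_0^tV(\chi(0))$. For $t>t_0$,

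$$\mathbb EV(\chi(t))\le K(\bar a/\underline a)\mu^{t-t_0}\mu_0^{t_0}V(\chi(0))\le\mu^tV(\chi(0)).$$

The initial steps do not affect (4). ∎

### B. Linear time-invariant systems

For linear loops, feasibility of a slower rate follows from the existence of an event-triggered policy. Define

$$E_0:=-\log\min_{0\le s\le1}\Big[s^3\bar\eta+\big(1-s+s(1-\bar\eta)^{1/3}\big)^3\Big].$$

This is Gallager's function of the timing channel, at parameter $2$.

**Proposition 2.** If the loop is linear and $J_{\rm E}(\mu)<\infty$, then every $\mu'>\mu e^{E_0}$ is feasible. □

*Proof.* See Appendix C. ∎

For linear loops, Theorem 2 therefore has a form with no feasibility hypothesis. If $J>J_{\rm E}(\mu)$, then $J_{\rm T}(\mu')\le J$ whenever $\mu e^{\max\{2C(J),E_0\}}<\mu'<1$.

## VI. Example

We take the single link robot arm of [1], add unit viscous friction, and apply zero input when no packet arrives:

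$$x_1^+=x_1+10^{-3}x_2,\qquad x_2^+=x_2+10^{-3}(\sin x_1-x_2+u).$$

Upon delivery, $u=-\sin x_1-25x_1-10x_2$. SA1 holds with

$$A_S=\begin{pmatrix}1&0.001\\-0.025&0.989\end{pmatrix},\qquad A_U=\begin{pmatrix}1&0.001\\0.001&0.999\end{pmatrix},$$

and $A_U$ is unstable. Let $\mu=0.999$, as in [1].

The map $f_S$ is linear, and the squared spectral radius of $A_S$ is below $0.994$. A full-power block of length $T$ satisfies

$$\mathbb EG_b^2\le\|A_S^T\|^2+T(1-\bar\eta)L^{2T},$$

where $A_S^T$ is the $T$th power of $A_S$. Hence $\mu$ is feasible whenever $\bar\eta$ is close enough to one.

The determinants of $A_S$ and $A_U$ are $0.989025$ and $0.998999$, both below $\mu$. By Theorem 4, $J_{\rm T}(\mu)=J_{\rm E}(\mu)$ for every such link. Exact knowledge of the state at every step does not lower the minimum power of this loop.

## VII. Conclusions

Under SA1 and SA2, the largest gain in decay exponent that state monitoring can bring at average power $J$ is exactly the capacity $C(J)$ of the timing channel. For feasible rates, these exponents determine the minimum powers of the nonlinear loop. The two powers coincide when areas contract fast enough.

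The exponents (5) of an individual loop are variational, and we have not given an algorithm to compute them. We also leave open the best constant in a fixed dimension, and the best mean-square constant away from low power.

## Appendix

### A. Proof of Theorem 1

*Item 1.* Take a policy satisfying (3) for $\Delta=1$, with average power less than $J$. For all large $t$, its expected energy up to time $t$ is at most $Jt$ from every state in the unit ball.

Fix such a $t$ and a unit vector $u$. By differentiability, there is $s\in(0,1]$ such that $|f_w(su)/s-A_wu|\le e^{\lambda t}$ for all words of length $t$. The block $b$ that the policy runs from $su$ then satisfies

$$\mathbb E|A_bu|^2\le(2K+2)\mu^t.$$

In the time-triggered case, $b$ does not depend on $u$. Summing over an orthonormal basis then gives $\mathbb E\|A_b\|^2\le d(2K+2)\mu^t$.

From now on, write $\Gamma=|A_bu|$ in case E and $\Gamma=\|A_b\|$ in case T. Jensen's inequality gives

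$$\mathbb E\log\Gamma\le\lambda t+c,\tag{13}$$

with $c$ independent of $t$ and $u$. Item 1 follows by letting $t\to\infty$.

*Item 2, lower bound on $J_\star$.* Write $T_0:=T_{b_0}$. Feasibility gives $\mathbb E\log\|A_{b_0}\|\le\lambda T_0-\kappa_0$ for some $\kappa_0>0$.

Let $J>J_\star(\mu)$. Append $k$ copies of $b_0$ to the blocks in (13), where $k\kappa_0\ge c+1$. The new blocks satisfy $\mathbb E\log\Gamma\le\lambda(t+kT_0)-1$ and have power at most $J+O(1/t)$, uniformly in $u$. Hence $\lambda_\star(J+\epsilon)<\lambda$ for every $\epsilon>0$.

*Item 2, upper bound on $J_\star$.* Suppose that $\lambda_\star(J)<\lambda$, and take the blocks of Lemma 1. Decrease $\delta$ and $\kappa$ so that also

$$\mathbb E(G_{b_0}+\delta)^2\le e^{-2\kappa}\mu^{T_0}.\tag{14}$$

Let $\bar T$ bound all these block lengths, including $T_0$. Choose $r_0>0$ such that $|f_w(x)-A_wx|\le\delta|x|$ whenever $|x|\le r_0$ and $|w|\le\bar T$. Put $\bar Y:=\min\{0,\log(r_0/\Delta)\}$ and $Y_0:=0$.

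At the block boundary $t_n$, the policy acts as follows.

- If $Y_n\le\bar Y$, it runs the block of Lemma 1 and records $\Gamma_n:=\Gamma$. In case E it uses $u=\chi(t_n)/|\chi(t_n)|$, or a fixed unit vector if $\chi(t_n)=0$.
- If $Y_n>\bar Y$, it runs $b_0$ and records $\Gamma_n:=G_{b_0}$.

It then sets

$$Y_{n+1}:=Y_n+\log(\Gamma_n+\delta)-\lambda(t_{n+1}-t_n).$$

In case T, this update uses only the acknowledgements.

By induction,

$$|\chi(t_n)|\le e^{Y_n+\lambda t_n}|\chi(0)|.\tag{15}$$

For the block $b_0$, the induction step is the definition of $G$. For the other blocks, (15) and $Y_n\le\bar Y$ give $|\chi(t_n)|\le r_0$, so the linear approximation applies.

The increments of $Y_n$ are bounded by some $D$. By (6), (14) and Jensen's inequality, their conditional mean is at most $-\kappa$. Thus (7) gives $\mathbb Ee^{\theta Y_n}\le\varrho^n$. Since $e^{2Y_n}\le e^{\theta Y_n}$ when $Y_n\le\bar Y$, (14) yields

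$$\mathbb Ee^{2Y_{n+1}}\le e^{-2\kappa}\,\mathbb Ee^{2Y_n}+e^{2D}\varrho^n.$$

Hence $\sum_n\mathbb Ee^{2Y_n}$ is bounded independently of $\Delta$ and $\chi(0)$. By (15) and SA1,

$$\mathbb E|\chi(t)|^2\le(L^2/\mu)^{\bar T}\mu^t|\chi(0)|^2\sum_n\mathbb Ee^{2Y_n},$$

which is (3).

Finally, $\Pr(Y_n>\bar Y)\le e^{-\theta\bar Y}\varrho^n$. The total expected energy spent on copies of $b_0$ is therefore bounded, uniformly in $\chi(0)$. The other blocks that start before time $t$ use expected energy at most $J(t+\bar T)$. This proves (4). ∎

### B. Proof of Theorem 3

We build a linear loop that decodes messages from the delivery pattern and uses them as in a zooming quantizer [17]. A transmitter that knows the state can choose messages that cancel the growth. A transmitter that does not know it cannot.

*Step 1: the code.* Fix an integer $\ell\ge4/\epsilon$, and put $R:=(1-\epsilon/4)C(J)$. By concavity, there are $J''<J'<J$ with $C(J'')>R$.

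We use the channel coding theorem with an input cost [18, Ch. 6]. For a finite-input memoryless channel, it says that every rate below the capacity at cost $J''$ is achieved by codes whose words all have average cost at most $J''$, with maximal error probability tending to zero.

Apply it to a finite set of actions that contains silence and nearly attains $C(J'')$. For large $n$, put

$$N:=\lfloor e^{nR}\rfloor,\qquad g:=N^{1/n}.$$

We obtain $N+1$ sequences of $n$ actions, indexed by $j\in\{0,\dots,N\}$, each with total energy at most $nJ''$. We also obtain a decoder $\hat\jmath:\{S,U\}^n\to\{0,\dots,N\}$ whose maximal error probability tends to zero.

Call a word of length $n$ *heavy* if it contains at least $\vartheta n$ letters $S$. The threshold $\vartheta$ is chosen in one of two ways.

- For the first claim, $\vartheta:=1$.
- For the second claim, $\vartheta:=\bar\eta/2$. We choose $J_0$ so that $\bar r(J)\le\epsilon\vartheta/4$ and $4\ell C(J)<\bar\eta^2$ for all $J<J_0$.

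In both cases $\vartheta>\bar r(J)$. The deliveries of a codeword are independent, and their total mean is at most $n\bar r(J)$. By Hoeffding's inequality, the output of any codeword is therefore heavy or wrongly decoded with probability at most some $\delta_n\to0$.

*Step 2: the loop.* Define

$$B_0:=\begin{pmatrix}1&0\\0&N^\ell\end{pmatrix},\qquad B_j:=\begin{pmatrix}N&N+1-2j\\0&1\end{pmatrix},\quad1\le j\le N.$$

Let $B(w)$ be the identity if $w$ is heavy, and $B_{\hat\jmath(w)}$ otherwise. For the maximum norm on $\mathbb R^2$, each of these matrices has norm at most $2N^\ell$.

The state space is a direct sum of copies of $\mathbb R^2$. There is one copy for a node called *idle*, and one for each word of length $0,\dots,n-1$. The linear maps $A_S$ and $A_U$ move a vector $v$ between nodes as follows.

- From idle, $U$ sends $v$ to $gv$ at idle, and $S$ sends it to $gv$ at the empty word.
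- From a word $w$ with $|w|<n-1$, the letter $\gamma$ sends $v$ to $v$ at $w\gamma$.
- From a word $w$ with $|w|=n-1$, the letter $\gamma$ sends $v$ to $B(w\gamma)v$ at idle.

Thus a delivery opens a *frame* of $n$ letters, which is decoded when it ends. Under constant delivery, every vector reaches idle and is then multiplied by $g$ every $n+1$ steps. The spectral radius of $A_S$ is therefore $g^{1/(n+1)}$, which tends to one.

*Step 3: an event-triggered policy.* Stay silent for $n$ steps. Whatever the initial state, it now consists of a single vector at idle. Then repeat the following cycle.

First use full power until a packet is delivered. This takes $1/\bar\eta$ steps on average. Let $(y,z)$ be the current vector. If $|y|>|z|$, send codeword $0$. Otherwise send a codeword $j\ge1$ with

$$|Ny+(N+1-2j)z|\le|z|.$$

Such a $j$ exists because every point of $[-N,N]$ is within distance one of some number $2j-N-1$.

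Call a cycle *faulty* if its frame is heavy or wrongly decoded. Set aside the scalar factors $g$, and consider a cycle that is not faulty.

- If it starts with $|y|\le|z|$, it preserves this inequality and the maximum norm.
- If it starts with $|y|>|z|$, it either preserves the maximum norm or ends with $|y|\le|z|$.

The norm therefore increases at most once in each run of non-faulty cycles. With $F$ faulty cycles, the frames increase it by a total factor of at most $(2N^\ell)^{2F+1}$.

At most $t/n$ cycles start before time $t$. The expected energy up to $t$ is thus at most $(t/n)(P_{\max}/\bar\eta+nJ'')$, which is at most $J't$ for large $n$. Each cycle is faulty with conditional probability at most $\delta_n$. Restoring the factors $g$ and letting $t\to\infty$, we obtain

$$\lambda_{\rm E}(J')\le\frac{\log g}{n\bar\eta}+\frac{2\delta_n\log(2N^\ell)}n.\tag{16}$$

The right-hand side tends to zero as $n\to\infty$.

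*Step 4: all time-triggered policies.* Take any block of length $t$, and follow the copy of $\mathbb R^2$ that starts at idle. Let $i$ be the number of steps taken from idle. Among the completed frames, let $k_*$ be the number of heavy ones. Let $k_0$ and $k_1$ be the numbers of other frames decoded as $0$ and as some $j\ge1$, respectively. Then

$$i+n(k_0+k_1+k_*)\ge t-n.$$

The matrix acting on this copy is upper triangular, with diagonal entries $g^iN^{k_1}$ and $g^iN^{\ell k_0}$. Since $\max\{k_1,\ell k_0\}\ge\frac{\ell}{\ell+1}(k_0+k_1)$,

$$\log\|A_w\|\ge\frac\ell{\ell+1}\,(t-n-nk_*)\log g.$$

If $\vartheta=1$, each frame is heavy with conditional probability at most $\bar\eta^n$, so $n\,\mathbb Ek_*\le t\bar\eta^n$. If $\vartheta=\bar\eta/2$ and the block has power at most $J$, counting deliveries gives $\vartheta n\,\mathbb Ek_*\le t\bar r(J)$. In both cases, $n\,\mathbb Ek_*\le\epsilon t/4$ for large $n$.

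Since $\lambda_{\rm T}$ can be computed with arbitrarily long blocks,

$$\lambda_{\rm T}(J)\ge(1-\epsilon/4)^2\log g.\tag{17}$$

As $n\to\infty$, the right-hand side tends to $(1-\epsilon/4)^3C(J)$, which is at least $(1-3\epsilon/4)C(J)$.

*Step 5: feasibility when $\vartheta=\bar\eta/2$.* Use full power at all times, and follow one basis vector of the state space. After at most one partial frame, its cycles are i.i.d. Each cycle multiplies its maximum norm by at most

$$Z:=g^\tau\cdot\begin{cases}1&\text{if the frame is heavy,}\\2N^\ell&\text{otherwise,}\end{cases}$$

where $\tau$ is geometric with parameter $\bar\eta$ and independent of the frame. By Hoeffding's inequality,

$$\mathbb EZ^2\le\mathbb E[e^{2R\tau}]\,\big(1+4e^{2\ell Rn-\bar\eta^2n/2}\big).$$

We have $2\ell R<\bar\eta^2/2$, which also implies $(1-\bar\eta)e^{2R}<1$. Hence $\mathbb EZ^2\le c_2$ for a constant $c_2$ independent of $n$.

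At most $t/n+1$ cycles start before time $t$, and $Z\ge1$. Summing over the basis vectors gives

$$\limsup_{t\to\infty}\frac1t\log\mathbb E\|A_w\|^2\le\frac{\log c_2}n.\tag{18}$$

*Step 6: scaling.* Multiply $A_S$ and $A_U$ by $\exp(\lambda-\epsilon C(J)/8)$, and take $n$ large. Then (16) and (17) give (11), and the spectral radius of $A_S$ is less than $e^\lambda$. In the second case, (18) shows that $e^{2\lambda}$ is feasible, because $G(w)=\|A_w\|$ for a linear loop. ∎

### C. Proof of Proposition 2

The use of Hölder's inequality below follows Arıkan's guessing bound [19].

Take an event-triggered policy satisfying (3) with $\Delta=\sqrt d$. Let $P_x(w)$ be the probability that it produces the prefix $w$ from the initial state $x$. Put $Z(w):=\mathbb E[P_X(w)^{1/3}]$.

If $Z(w)>0$, define $\alpha_\gamma:=(Z(w\gamma)/Z(w))^3$. Then

$$\alpha_S=\Big(\int\eta^{1/3}d\nu\Big)^3,\qquad\alpha_U=\Big(\int(1-\eta)^{1/3}d\nu\Big)^3.$$

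Here $\nu$ has density $P_x(w)^{1/3}/Z(w)$ on the cube, and $\eta=P_x(wS)/P_x(w)\in[0,\bar\eta]$.

Both integrands are concave in $\eta$. Bounding them below by their chords on $[0,\bar\eta]$ gives $\alpha_S+\alpha_U\ge e^{-E_0}$. Also $\alpha_S\le\bar\eta$ and $\alpha_U\ge1-\bar\eta$, so that $\alpha_S/(\alpha_S+\alpha_U)\le\bar\eta$.

By randomizing between silence and full power, a time-triggered policy can therefore deliver with probability $\alpha_S/(\alpha_S+\alpha_U)$ after the prefix $w$. Its law $Q$ on words of length $t$ satisfies

$$Q(w)\le e^{tE_0}Z(w)^3.$$

Put $B_w:=\mu^{-t/2}A_w$ and $F_w:=1+|B_wX|$. Hölder's inequality gives

$$Z(w)^3\le\mathbb E[P_X(w)F_w^2]\,\big(\mathbb EF_w^{-1}\big)^2.$$

By (9), $\|B_w\|\,\mathbb EF_w^{-1}=O(t)$ uniformly in $w$. By (3), $\sum_w\mathbb E[P_X(w)F_w^2]\le2+2Kd$. Hence

$$\sum_wQ(w)\|A_w\|^2\le O(t^2)\,(\mu e^{E_0})^t,$$

which is less than $(\mu')^t$ for large $t$. ∎
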